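# Exact local asymptotics of the $k$-nearest neighbor self-tuned Laplacian, and its spectrum on data of mixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Dheeraj, Hwang, Lian and Saldutti proposed a self-tuned kernel that needs no estimate of the intrinsic dimension. Their convergence theorem covers an idealized version in which the density and dimension are known. We determine the exact asymptotic error of the version computed from data. The sampling law may be any probability measure that has a smooth positive density on a manifold near the point of evaluation. The error consists of a bias, which expands in even powers of the neighbor radius, and a Gaussian term with explicit variance. This variance is smaller than that of the idealized kernel exactly when the dimension is at least two.

We also prove spectral convergence on unions of manifolds that may cross, touch, or contain one another. If their dimensions range from $d_-$ to $d_+$, then $n^{1-d_-/d_+}$ neighbors suffice, up to logarithms. This exponent cannot be lowered.

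## 1 Introduction

Laplacian eigenmaps and diffusion maps ([1], [3]) reduce the dimension of a data set through the eigenvectors of a graph Laplacian. Their justification is that this matrix approximates a differential operator on the set carrying the data. When sampling is uneven, the bandwidth is commonly set to the distance $\sigma$ to the $k$th nearest neighbor [5]. Limiting operators for variable bandwidths were derived in [6] and [2].

In [4], Dheeraj, Hwang, Lian and Saldutti considered the kernels

$$K_\rho(x,y)=\frac{e^{-|x-y|^2/\epsilon\rho(x)\rho(y)}}{\rho(x)\rho(y)},\qquad K_\sigma(x,y)=\frac{e^{-|x-y|^2/\sigma(x)\sigma(y)}}{\sigma(x)\sigma(y)},\tag{1}$$

where $\rho=p^{-1/d}$ and $p$ is the sampling density on a $d$-dimensional manifold. Their main theorem states that the Laplacian of $K_\rho$ converges pointwise to $\Delta_p=\Delta+\frac{\nabla p}{p}\cdot\nabla$, with error $O(\epsilon+n^{-1/2}\epsilon^{-d/4-1/2})$. They left open the bias and variance of $K_\sigma$, which can be computed without knowing $p$ or $d$.

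Upper bounds have since been proved for unweighted nearest neighbor graphs [7] and for self-tuned kernels [8]. The best, due to Cheng, Tan and Wu [9], is $O(n^{-2/(d+6)}\sqrt{\log n})$ with high probability. It covers a broad class of kernels on one closed manifold with density bounded below. Pointwise limit laws are known for a fixed bandwidth ([10], [11]).

Our main theorem replaces the upper bound for $K_\sigma$ by a limit law and removes every global assumption on the data. It gives a necessary and sufficient condition on $k$ for consistency, and the exact rate. It also shows that estimating the bandwidth lowers the variance when $d\ge2$.

A kernel that does not use $d$ is most useful when the data have no single dimension. Separated clusters of mixed dimension were studied in [12], graphs with angle constraints in [13] and [14], and sampling error at fixed bandwidth on general spaces in [15]. The closest spectral result is that of Bungert and Slepčev [16]. They treat a fixed bandwidth on two closed manifolds meeting at a positive angle. We treat $K_\sigma$ on any finite number of manifolds, allowing boundaries, tangencies and inclusions.

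Section 2 states the main theorem. Section 3 describes the algorithm and a bias correction, and Section 4 treats mixed dimension. The longer proofs are in the appendices.

## 2 Convergence analysis

Let $x_1,\dots,x_n$ be independent samples from a Borel probability measure $\mu$ on $\mathbb R^N$, and put $\kappa=k/n$. Balls $B(x,t)$ are closed. We write $c_d$ for the volume of the unit $d$-ball and $\gamma_d=\pi^{d/2}/c_d=\Gamma(1+d/2)$. Constants $c,C>0$ do not depend on $n$ or $k$.

**Definition 2.1.** Let $\sigma(x)$ be the least $t$ such that $B(x,t)$ contains at least $k$ sample points. Write $K=K_\sigma$, with $K(x,y)=0$ if $\sigma(x)\sigma(y)=0$. The self-tuned Laplacian is

$$L_kf(x)=\frac{4}{\sigma(x)^2}\,\frac{\sum_jK(x,x_j)\,(f(x_j)-f(x))}{\sum_jK(x,x_j)},$$

and is set to zero when this is undefined.

**Definition 2.2.** A point $x_0$ is *regular of dimension $d\ge1$* if, in some neighborhood of $x_0$, we have $\mu=p\,\mathrm{vol}_M$. Here $M$ is a smooth $d$-dimensional submanifold with $x_0$ in its interior, and $p$ is smooth and positive.

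Elsewhere $\mu$ may have atoms, heavy tails, or parts of any dimension.

### 2.1 Main theorem

Let $J_d(t)$ be the mean of $\cos(tu_1)$ over the unit ball of $\mathbb R^d$. For $X\sim\chi^2_{d+2}$, set

$$\theta_d=\mathbb E\Big[\Big(1-\big(\tfrac12-\tfrac{X}{4d}\big)J_d(\sqrt X)\Big)^2\Big].\tag{2}$$

**Theorem 1.** *Let $x_0$ be a regular point of $\mu$ of dimension $d$. Let $f$ be a Borel function that is smooth on $M$ near $x_0$ and satisfies $|f(y)|\le Ce^{C|y|}$. There is a smooth even function $\beta$, with $\beta(0)=0$, for which the following holds.*

*Suppose $k\to\infty$ and $k/n\to0$. Define $r$ by $\mu(B(x_0,r))=k/n$, so that $r\sim(k/(c_d\,n\,p(x_0)))^{1/d}$. Then*

$$L_kf(x_0)=\Delta_pf(x_0)+\beta(r)+\frac{Z_n}{r\sqrt k}+O_P(e^{-c/r}),\tag{3}$$

*where*

$$Z_n\ \Longrightarrow\ \mathcal N\Big(0,\ \theta_d\,\frac{2^{2-d/2}}{\gamma_d}\,|\nabla f(x_0)|^2\Big).\tag{4}$$

*The same holds at a sample point, conditionally on $x_1=x_0$.*

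*Proof.* Appendix A identifies the limit and constructs $\beta$. Appendix B proves (3) and (4). $\square$

**Corollary 2.** *In the setting of Theorem 1, suppose $\nabla f(x_0)\ne0$.*

1. *$L_kf(x_0)\to\Delta_pf(x_0)$ in probability if and only if $k/n^{2/(d+2)}\to\infty$.*
2. *For $k\asymp n^{6/(d+6)}$ the error is $O_P(n^{-2/(d+6)})$. If $\beta''(0)\neq0$, no sequence $k$ allowed in Theorem 1 makes it $o_P(n^{-2/(d+6)})$.*

*Proof.* Proposition 3 below gives $\theta_d>0$, and $r\sqrt k\asymp(k^{d+2}/n^2)^{1/(2d)}$. This proves the first claim and the upper bound.

For the lower bound, divide the error by $r^2+1/(r\sqrt k)$, which is at least $cn^{-2/(d+6)}$. Along a subsequence, the quotient converges in law to $\alpha\beta''(0)/2+(1-\alpha)Z$, where $\alpha\in[0,1]$ and $Z$ is a nondegenerate Gaussian. This limit is not zero. $\square$

The condition $\beta''(0)\ne0$ is generic. By Appendix A, $\beta''(0)$ is linear in $f$ and equals $2d(d+2)$ for $f=|x-x_0|^4$.

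### 2.2 Comparison with the idealized kernel

On a closed manifold with smooth positive density, (3) and (4) also hold for $K_\rho$ with $\epsilon=(k/(c_dn))^{2/d}$, with a different $\beta$ and with $\theta_d$ replaced by $1$ (see B.3). Thus $\theta_d$ is the ratio of the two asymptotic variances.

**Proposition 3.** *We have $\theta_1>1$, and $0<\theta_d<1$ for every $d\geq2$. As $d\to\infty$, $\theta_d\to(1-e^{-1/2}/4)^2\approx0.72$.*

*Proof.* The first $d$ coordinates of a uniform point $\omega\in S^{d+1}$ are uniform in the unit $d$-ball. Take $X=|\Xi|^2$ with $\Xi$ standard Gaussian in $\mathbb R^{d+2}$. Then $J:=J_d(\sqrt X)=\mathbb E[\cos\Xi_1\mid X]$.

Since $\mathbb E\cos\Xi_1=e^{-1/2}$ and $\mathbb E[\Xi_1^2\cos\Xi_1]=0$, we obtain $\mathbb EJ=e^{-1/2}$ and $\mathbb E[XJ]=(d+1)e^{-1/2}$. With $Q=\frac12-\frac X{4d}$,

$$\theta_d=1-e^{-1/2}\,\frac{d-1}{2d}+\mathbb E[Q^2J^2],\qquad 0<\mathbb E[Q^2J^2]\le\mathbb EQ^2=\frac{d^2-2d+8}{16d^2}.$$

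Hence $\theta_1>1$, while $\theta_d\le1-\frac14e^{-1/2}+\frac18<1$ for $d\ge2$. Positivity holds because $1-QJ$ is continuous in $X$ and equals $\frac12$ at $X=0$.

Finally, $Q\to\frac14$ in $L^2$. Also $J\to e^{-1/2}$ in probability, because $X/d\to1$ and $\sqrt d\,\omega_1\Rightarrow\mathcal N(0,1)$. $\square$

The idealized kernel also needs global assumptions. Take $p(y)=e^{-y}$ on $(0,\infty)$ and $x_0=1$. Let $f\ge0$ vanish near $1$ and equal $1$ on $[3,\infty)$. On the unit interval starting at $\log(\epsilon^{-1}\log^2\epsilon)$, we have $K_\rho(1,y)p(y)\ge c\epsilon^2/\log^4\epsilon$. Since $\int K_\rho(1,y)p(y)\,dy\le C\sqrt\epsilon$, the bias is at least $c\sqrt\epsilon/\log^4\epsilon$, which is not $O(\epsilon)$. Terrell and Scott [17] found a similar nonlocal effect in density estimation.

### 2.3 Locality of the nearest neighbor kernel

The kernel $K_\sigma$ avoids this effect because $\sigma$ is 1-Lipschitz, as noted in [8]. Indeed, $B(x,\sigma(x))\subset B(y,\sigma(x)+|x-y|)$. The next lemma holds for every point set.

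**Lemma 4.** *Let $\sigma(x),\sigma(y)>0$ and $z=|x-y|^2/(\sigma(x)\sigma(y))$. Then $z\ge|x-y|/\sigma(x)-1$, and*

$$\big(\sigma(x)^2+\sigma(y)^2+|x-y|^2\big)K(x,y)\le Ce^{-z/2}\le C'e^{-|x-y|/(2\sigma(x))}.\tag{5}$$

*Moreover, for every $R\geq0$,*

$$\frac1k\sum_{j:\,|x-x_j|\ge R\sigma(x)}\big(\sigma(x)^2+|x-x_j|^2\big)K(x,x_j)\le C_Ne^{-R/4}.\tag{6}$$

*Proof.* Put $t=|x-y|/\sigma(x)$ and $\lambda=\sigma(x)/\sigma(y)$. The Lipschitz property gives $z\ge t^2/(1+t)\ge t-1$ and $z\ge\lambda+\lambda^{-1}-2$. The left side of (5) equals $(\lambda+\lambda^{-1}+z)e^{-z}\le(2+2z)e^{-z}$, which proves (5). Since $\lambda\le2+z$, it is also at most $C_N\lambda^{-N}e^{-t/2}$.

If $|w-x_j|<\sigma(x_j)/2$, then $|w-x_j|<\sigma(w)$. For each $w$ this happens for fewer than $k$ indices, so the open balls of radius $\sigma(x_j)/2$ about the $x_j$ overlap at most $k$ times. For $l\ge1$, those with centers in $B(x,l\sigma(x))$ lie in $B(x,2l\sigma(x))$. Comparing volumes,

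$$\sum_{j:\,|x-x_j|\le l\sigma(x)}\big(\sigma(x_j)/\sigma(x)\big)^N\le k(4l)^N.$$

Summing over the shells $l-1\le|x-x_j|/\sigma(x)<l$ gives (6). $\square$

## 3 Implementation

### 3.1 Algorithm

We analyze the algorithm of [4] without sparsification.

1. Compute $\sigma_i=\sigma(x_i)$, counting $x_i$ as its own first neighbor.
2. Form $W_{ij}=K(x_i,x_j)$, including the diagonal, and $D_{ii}=\sum_jW_{ij}$.
3. Compute the eigenvalues $\lambda_{1,n}\le\lambda_{2,n}\le\cdots$ and the eigenvectors of $-L_k=4\,\mathrm{diag}(\sigma_i^{-2})(I-D^{-1}W)$.

The $\lambda_{j,n}$ are the min-max values of $E_n(v)/\|v\|_n^2$, where

$$E_n(v)=\frac2{nk}\sum_{i,j}W_{ij}(v_i-v_j)^2,\qquad\|v\|_n^2=\frac1{nk}\sum_i\sigma_i^2D_{ii}\,v_i^2.$$

### 3.2 Bias correction without the dimension

Since $\beta$ is even and does not depend on $k$, Richardson extrapolation applies, with the observed radii as nodes. Fix $m\geq1$, let $\sigma_{(l)}$ be the value of $\sigma(x_0)$ computed with $lk$ neighbors, and put

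$$L^{[m]}f(x_0)=\sum_{l=1}^ma_l\,L_{lk}f(x_0),\qquad a_l=\prod_{i\ne l}\frac{\sigma_{(i)}^2}{\sigma_{(i)}^2-\sigma_{(l)}^2}.$$

This is a signed combination of graph Laplacians, and its coefficients do not involve $d$.

**Corollary 5.** *In the setting of Theorem 1, $L^{[m]}f(x_0)=\Delta_pf(x_0)+O_P\big(r^{2m}+1/(r\sqrt k)\big)$. For $k\asymp n^{(4m+2)/(d+4m+2)}$, the error is $O_P(n^{-2m/(d+4m+2)})$.*

The exponent tends to $1/2$ as $m$ grows, in every dimension.

*Proof.* Let $r_{(l)}\sim l^{1/d}r$ be the radius of the ball about $x_0$ with mass $lk/n$. Lemma 8 gives $\sigma_{(l)}/r_{(l)}=1+O_P(k^{-1/2})$. Hence $a_l=O_P(1)$ and $\beta(r_{(l)})=\beta(\sigma_{(l)})+O_P(r^2k^{-1/2})$.

Write $\beta(t)=P(t^2)+O(t^{2m})$, with $\deg P<m$ and $P(0)=0$. Lagrange interpolation gives $\sum a_l=1$ and $\sum a_lP(\sigma_{(l)}^2)=0$. Now apply (3) to each $L_{lk}$. $\square$

## 4 Application to data of mixed dimension

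Let $\mu=\sum_a\mu_a$ be a finite sum with $\mu_a=p_a\mathrm{vol}_{M_a}$. Each *piece* $M_a$ is a compact smooth submanifold of dimension $d_a\ge1$, possibly with boundary. Each $p_a$ is continuous and positive. Let $d_-$ and $d_+$ be the least and greatest dimensions.

**Definition 4.1.** The measure $\mu$ is *admissible* if the following hold for $a\ne b$.

1. If $d_b=d_a$, then $M_a\cap M_b$ has zero $d_a$-dimensional volume.
2. If $d_b=d_a-1$, then either $M_a\cap M_b$ has finite $(d_b-1)$-dimensional Hausdorff measure, or $M_b$ is an *interface* in $M_a$. The latter means that $M_b$ has no boundary, lies in the interior of $M_a$, and meets no third piece.

There is no condition on angles, and none on pieces whose dimensions differ by two or more.

Put $\bar\mu=\sum_a\gamma_{d_a}\mu_a$. Following the construction in [18], let $H$ be the closure in $\bigoplus_aH^1(M_a)$ of the restrictions of smooth functions on $\mathbb R^N$. On $H$ define

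$$\mathcal E(u)=\sum_a\gamma_{d_a}\int|\nabla u_a|^2\,d\mu_a,\qquad\|u\|=\|u\|_{L^2(\bar\mu)}.$$

By Rellich's theorem, the operator of this form has discrete spectrum $\lambda_1\le\lambda_2\le\cdots$. Near each regular point of $M_a$ it acts as $-\Delta_{p_a}$. The weights $\gamma_{d_a}$ affect the spectrum only when there are interfaces (Lemma 11).

**Theorem 6.** *Let $\mu$ be admissible, and suppose*

$$\frac kn\to0,\qquad\frac{k}{n^{1-d_-/d_+}(\log n)^{d_-/d_+}}\to\infty.\tag{7}$$

*Then the following hold almost surely, for every $j$.*

1. *$\lambda_{j,n}\to\lambda_j$.*
2. *Let $v_n$ be eigenvectors for $\lambda_{j,n}$ with $\|v_n\|_n=1$. Every subsequence has a further subsequence converging to a unit eigenfunction $u$ for $\lambda_j$, in the sense that $\|v_n-f\|_n\to\|u-f\|$ for all smooth $f$.*

**Theorem 7.** *Let $\mu$ have two pieces $M_-$ and $M_+$, of dimensions $d_-<d_+$. Suppose they share an interior point $o$ with $T_oM_-\subset T_oM_+$. If*

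$$2\le k\le n^{1-d_-/d_+}(\log n)^{-4d_-},$$

*then $\lambda_{j,n}\to0$ in probability for every $j$.*

The proofs are in Appendices C and D.

For example, take a 2-sphere and a 6-sphere tangent at one point, with $k\sim n^{3/5}$. By Theorem 1, $L_k$ is consistent at every other point of both spheres. By Theorem 7, each of its eigenvalues of fixed index tends to zero. With $k\sim n^{3/4}$, Theorem 6 recovers the spectra of both spheres.

## 5 Conclusion

Replacing $\sqrt\epsilon\rho$ by $\sigma$ removes the need to know $d$, makes the operator local for every sampling law, and lowers its variance when $d\ge2$. When pieces of different dimensions touch, however, spectral convergence can require polynomially many neighbors.

Our results concern the Gaussian kernel (1) only. Theorem 1 is a limit law and gives no finite-sample tail bound. Theorem 6 has no rate, and a power of $\log n$ separates its hypothesis from that of Theorem 7.

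## Appendix A  Proof of the limit and the bias expansion

Assume $x_0=0$ and $f(0)=0$. Near $0$, write $M$ as a graph $\Phi(\xi)=(\xi,\varphi(\xi))$ over its tangent space, and let $\bar p(\xi)$ be the density of $\mu$ in these coordinates. The metric is $I+O(|\xi|^2)$. Hence $\bar p$ and $p$ agree to first order at $0$, and $\Delta f(0)$ is the trace of the Hessian $A$ of $f\circ\Phi$ at $0$.

Fix a smooth cutoff $0\le\chi\le1$, equal to $1$ near $0$ and supported well inside the neighborhood where $\mu$ and $f$ are smooth.

### A.1 The population bandwidth

For a unit vector $\omega$, we have $|\Phi(\xi+\varrho\omega)-\Phi(\xi)|=|\varrho|\,a(\xi,\varrho,\omega)$, where $a=|\int_0^1D\Phi(\xi+h\varrho\omega)\omega\,dh|$. The function $a$ is smooth, positive and invariant under $(\varrho,\omega)\mapsto(-\varrho,-\omega)$.

By the implicit function theorem, a small ball of radius $t$ about $y=\Phi(\xi)$ is given in polar coordinates by $\varrho\le t\,q(\xi,t,\omega)$, where $q$ is smooth and has the same symmetry. Thus $\mu(B(y,t))=t^dV(y,t)$, with

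$$V(y,t)=\int_{S^{d-1}}\int_0^{q(\xi,t,\omega)}\bar p(\xi+t\varrho\omega)\,\varrho^{d-1}\,d\varrho\,d\omega.$$

This function is smooth and even in $t$, and $V(y,0)=c_dp(y)$.

Define $s(y)$ by $\mu(B(y,s(y)))=\kappa$, so that $s(0)=r$. Writing $s(y)=rR(y,r)$, the equation becomes $R^dV(y,rR)=V(0,r)$. The implicit function theorem shows that $R$ is smooth and even in $r$, with $R(y,0)=(p(0)/p(y))^{1/d}$.

### A.2 The bias function

Set

$$z(y)=\frac{|y|^2}{rs(y)},\qquad w=\chi\,\frac rs\,e^{-z},\qquad\bar F=\frac1\kappa\int w\,\frac fr\,d\mu,\qquad\bar G=\frac1\kappa\int w\,d\mu.$$

Substitute $y=\Phi(ru)$, so that $d\mu/\kappa=\bar p(ru)\,du/V(0,r)$. Then $z$ is a uniformly positive definite quadratic form in $u$, and $f/r$ is a linear form in $u$. Their coefficients are smooth functions of $(ru,r)$.

The integrands therefore extend smoothly to all small real $r$. Each $r$-derivative is bounded by a polynomial in $u$ times $e^{-c|u|^2}$, so $\bar F$ and $\bar G$ are smooth in $r$. The substitution $(r,u)\mapsto(-r,-u)$ shows that $\bar F$ is odd and $\bar G$ is even. Also $\bar G(0)=\gamma_d$. Consequently

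$$\beta(r):=\frac{4\bar F}{r\bar G}-\Delta_pf(0)\tag{8}$$

is smooth and even.

### A.3 The limiting operator

Put $\ell=\nabla p(0)/p(0)$. To first order in $r$, we have $|y|^2/r^2=|u|^2$ and $R=1-\frac rd\,\ell\cdot u$. To the same order,

$$w\,\frac{d\mu}\kappa=\frac{e^{-|u|^2}}{c_d}\Big[1+r(\ell\cdot u)\Big(1-\frac{|u|^2-1}d\Big)\Big]du,\qquad\frac fr=\nabla f(0)\cdot u+\frac r2\,u^TAu.$$

For $u\sim\mathcal N(0,I/2)$, we have $\mathbb Eu_1^2=\frac12$ and $\mathbb E[u_1^2(|u|^2-1)]=\frac d4$. Therefore

$$\frac{\bar F}{r\bar G}\to\frac14\operatorname{tr}A+\Big(\frac12-\frac14\Big)\ell\cdot\nabla f(0)=\frac14\Delta_pf(0),$$

and $\beta(0)=0$. For $f=|y|^4$, the same substitution gives $\beta(r)/r^2\to4\,\mathbb E|u|^4=d(d+2)$.

## Appendix B  Proof of the limit law

### B.1 Fluctuation of the bandwidth

Let $n(y,t)$ count the sample points in $B(y,t)$, and put $\zeta(y)=n(y,s(y))/k-1$. Let $\eta(y)$ be $\sigma(y)/s(y)-1$, clipped to $[-\frac12,\frac12]$. The next lemma is a Bahadur representation, proved by the method of [19].

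**Lemma 8.** *Uniformly for $y\in M\cap\operatorname{supp}\chi$,*

$$\mathbb E\,\eta(y)^2\le C/k,\qquad\mathbb E\big(\eta(y)+\zeta(y)/d\big)^2=o(1/k).$$

*Both bounds remain true, uniformly, given the positions of at most two sample points.*

*Proof.* Conditioning changes each count by at most two, which does not affect the argument. For $|a|\le\frac12$, A.1 gives

$$\mu\big(B(y,(1+a)s(y))\big)=\kappa(1+a)^d\big(1+O(r|a|)\big).\tag{9}$$

Put $U=\sqrt k\,\eta(y)$ and $U'=-\sqrt k\,\zeta(y)/d$. By (9) and Chernoff's inequality, $\mathbb P(|U|>t)\le Ce^{-ct^2}$. This gives the first bound. The binomial moment formula gives $\mathbb EU'^4\le C$, so it remains to show that $U-U'\to0$ in probability.

Fix $t\in\mathbb R$. The increment $n(y,(1+t/\sqrt k)s(y))-n(y,s(y))$ has mean $(td+o(1))\sqrt k$ and variance $O(\sqrt k)$. Thus, for large $k$,

$$\{U\le t\}=\{n(y,(1+t/\sqrt k)s(y))\ge k\}=\{U'\le t+o_P(1)\}.$$

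Apply this at the finitely many points of $\delta\mathbb Z$ in a large interval. Since $U$ is tight, we obtain $\mathbb P(|U-U'|>3\delta)\to0$ for every $\delta>0$. $\square$

### B.2 Linearization

We work on the event $|\sigma(0)/r-1|\le\frac12$, whose probability tends to one. Put

$$\hat w(y)=r\sigma(0)K(0,y),\qquad F=\frac1k\sum_j(\chi\hat w)(x_j)\,\frac{f(x_j)}r,\qquad G=\frac1k\sum_j(\chi\hat w)(x_j).$$

By (5), $\hat w(y)\le Ce^{-|y|/(3r)}$ for every $y\in\mathbb R^N$. Since $n/k\le Cr^{-d}$, the growth condition on $f$ gives

$$L_kf(0)=\frac{4r}{\sigma(0)^2}\cdot\frac{F+O(e^{-c/r})}{G+O(e^{-c/r})}.\tag{10}$$

This is the only step involving $\mu$ away from $x_0$.

For $y\in M\cap\operatorname{supp}\chi$, we claim that

$$\big|\chi\hat w-w\,[1+z\,\eta(0)+(z-1)\,\eta(y)]\big|\le C\chi\,\big(\eta(0)^2+\eta(y)^2\big)\,e^{-c|y|/r}.\tag{11}$$

If $\eta(y)$ is not clipped, this is Taylor's formula for $(1+b)^{-1}\exp\big(-z/((1+a)(1+b))\big)$ on $|a|,|b|\le\frac12$. If it is clipped, then $\eta(y)^2=\frac14$, and every term on the left is at most $C\chi e^{-c|y|/r}$.

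We have $\int\chi e^{-c|y|/r}d\mu\le C\kappa$ and $|f(y)|\le C|y|$ on $M\cap\operatorname{supp}\chi$. Sum (11) over the sample, applying Lemma 8 conditionally on $x_j$ to the $j$th term. With Chebyshev's inequality this gives $G=\bar G+O_P(k^{-1/2})$, and

$$F=\frac1k\sum_jg_0(x_j)+\frac{\eta(0)}k\sum_j(zg_0)(x_j)+\frac1k\sum_jg_1(x_j)\,\eta(x_j)+O_P(1/k),\tag{12}$$

where $g_0=wf/r$ and $g_1=(z-1)g_0$.

Under $y=\Phi(ru)$, the function $g_0$ tends to the odd function

$$g(u)=(\nabla f(0)\cdot u)\,e^{-|u|^2}.$$

Hence $\frac1k\sum_j(zg_0)(x_j)$ has mean $o(1)$ and variance $O(1/k)$. The second term of (12) is therefore $o_P(k^{-1/2})$.

By Lemma 8, the third term of (12) equals

$$-\frac1{dk^2}\sum_{j\ne l}h(x_j,x_l)+o_P(k^{-1/2}),\qquad h(y,y')=g_1(y)\big(\mathbf 1_{|y'-y|\le s(y)}-\kappa\big).$$

We apply Hoeffding's projection. By the definition of $s$, the kernel $h$ has mean zero in $y'$. Its mean in $y$ is $\kappa\big(g_2(y')-\int g_2\,d\mu\big)$, where

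$$g_2(y')=\frac1\kappa\int g_1(y)\,\mathbf 1_{|y'-y|\le s(y)}\,d\mu(y).$$

After this mean is subtracted, terms belonging to different unordered pairs are orthogonal. Since $\mathbb Eh^2\le C\kappa^2$, their total contribution has second moment at most $Cn^2\kappa^2/k^4=C/k^2$. We conclude that

$$\sqrt k\,(F-\bar F)=\frac1{\sqrt k}\sum_j\Big(\psi_n(x_j)-\int\psi_n\,d\mu\Big)+o_P(1),\qquad\psi_n=g_0-\frac{g_2}d.\tag{13}$$

Conditioning on $x_1=0$ changes the normalized sums in this argument by $O_P(1/k)$ and is allowed in Lemma 8. So (13) holds in that case too.

### B.3 Computing the variance

The function $\psi_n$ is supported in the chart and bounded by $Ce^{-c|y|/r}$. Under $y=\Phi(ru)$ it tends to

$$\psi=g-\tfrac1d\,\mathcal A\big[(|u|^2-1)g\big],$$

where $\mathcal A$ averages over balls of radius one. By dominated convergence, the variance of the sum in (13) tends to $c_d^{-1}\int\psi^2$. The summands are $O(k^{-1/2})$, so Lindeberg's theorem applies.

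Define

$$Z_n=4\sqrt k\,\Big(\frac{r^2}{\sigma(0)^2}\,\frac FG-\frac{\bar F}{\bar G}\Big).$$

Then (8) and (10) give (3). Since $\bar F=O(r)$, the fluctuations of $G$ and $\sigma(0)$ contribute $o_P(1)$ to $Z_n$. Thus $Z_n=4\sqrt k(F-\bar F)/\gamma_d+o_P(1)$, and $Z_n$ converges to a centered Gaussian with variance $16\gamma_d^{-2}c_d^{-1}\int\psi^2$.

The Fourier transform $\hat g(\xi)$ is a constant multiple of $(\nabla f(0)\cdot\xi)e^{-|\xi|^2/4}$. The transform of $(|u|^2-1)g$ is $(-\Delta-1)\hat g=(\frac d2-\frac{|\xi|^2}4)\hat g$, and $\mathcal A$ has multiplier $J_d(|\xi|)$. Hence

$$\hat\psi=\Big[1-\Big(\frac12-\frac{|\xi|^2}{4d}\Big)J_d(|\xi|)\Big]\hat g.$$

If $g\neq0$, then $|\xi|^2$ has law $\chi^2_{d+2}$ under the density proportional to $|\hat g|^2$. By Plancherel's theorem,

$$\int\psi^2=\theta_d\int g^2=\frac{\theta_d}4\Big(\frac\pi2\Big)^{d/2}|\nabla f(0)|^2.$$

This gives (4) and proves Theorem 1.

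For $K_\rho$ on a closed manifold, the bandwidth is $\sqrt\epsilon\rho(y)=r\,(V(0,r)/(c_dp(y)))^{1/d}$. The factor multiplying $r$ is smooth, even in $r$, and equal to $R$ at $r=0$, so Appendix A applies. The bandwidth is deterministic, so the terms containing $\eta$ are absent and $\psi=g$. This proves the comparison in Section 2.2.

## Appendix C  Proof of spectral convergence

We use the variational scheme of [20], the cell construction of [7], and interpolation by local averages as in [21]. The new difficulty is that $\sigma$ collapses near a piece of lower dimension, so the graph weights degenerate there.

Let $X_d$ be the union of the pieces of dimension $d$, and let $\nu_d$ be the sum of their measures. Put $Y_d=\bigcup_{d'<d}X_{d'}$ and $r_d=\kappa^{1/d}$. The $\mu_a$ are mutually singular. We label each $x_i$ by the piece from which it was drawn, and write $d(i)$ for that piece's dimension.

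Let $M_a^\circ$ be the interior of $M_a$ with all other pieces of dimension at most $d_a$ removed. It is open in $M_a$ and has full $\mu_a$-measure.

### C.1 Sampling and bandwidth estimates

We have $\mu_a(B(x,t))\le Ct^{d_a}$ for all $x,t$, with a matching lower bound for $x\in M_a$ and $t\le1$. For $1\le\Lambda\le1/t$, the set $Y_d\cap B(x,2\Lambda t)$ is covered by $C\Lambda^{d-1}$ balls of radius $t$. Its $t$-neighborhood therefore has $\nu_d$-measure at most $C\Lambda^{d-1}t^d$. Fixing $\Lambda$ large, we get

$$\nu_d\big(B(x,\Lambda t)\cap\{\operatorname{dist}(\cdot,Y_d)>t\}\big)\ge ct^d\qquad(x\in X_d,\ t\le1/\Lambda).\tag{14}$$

By (7), we can choose $\tau=o(r_{d_-})$ with $n\tau^{d_+}/\log n\to\infty$. The Voronoi cells of a maximal $\tau/2$-separated subset of $M_a$ have diameter at most $\tau$ and $\mu_a$-measure at least $c\tau^{d_+}$. By Chernoff's inequality and Borel–Cantelli, almost surely each cell $Q$ contains $(1+o(1))n\mu_a(Q)$ points with label $a$, uniformly over cells. The rest of this appendix is deterministic on that event, with $n$ large.

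Split each cell into parts of equal measure, one for each of these points. This defines, $\mu$-almost everywhere, a label-preserving map $T$ onto the sample such that

$$|Tx-x|\le\tau,\qquad\mu(T^{-1}x_i)=(1+o(1))/n.$$

For a vector $v$, write $\tilde v=v\circ T$. We use four consequences.

**(S1)** On $X_d$ we have $\sigma\le Cr_d$. There is $c_0>0$ such that $\sigma(x)>t$ whenever $t\le c_0r_d$ and $\operatorname{dist}(x,Y_d)>t$. Indeed, $B(x,t)$ then contains at most $Cn(t+\tau)^d<k$ points. In particular $\sigma>c_0r_{d_-}\gg\tau$ everywhere.

**(S2)** For $x\in X_d$ and $t\le c_0r_d$, the set $U(x,t)=B(x,\Lambda t)\cap\{\sigma>t\}$ has $\nu_d$-measure at least $ct^d$. This follows from (14) and (S1).

**(S3)** With $d=d_a$, we have $\sigma/r_d\to(c_dp_a)^{-1/d}$ uniformly on compact subsets of $M_a^\circ$. This follows by counting points in balls of radius $O(r_d)$, to which the other pieces contribute only $O(nr_d^{d+1})=o(k)$.

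**(S4)** For $A\ge1$ and $t>0$, let $P(A,t)$ be the set of pairs with $|x-y|\le At$ and $\sigma(x),\sigma(y)\in[t/A,At]$. On this set $K(Tx,Ty)\ge c_At^{-2}$. Therefore

$$\iint_{P(A,t)}(\tilde v(x)-\tilde v(y))^2\,d\mu\,d\mu\le C_A\,\kappa\,t^2E_n(v).$$

### C.2 Smooth functions

**Lemma 9.** *For smooth $f$, we have $\|f\|_n\to\|f\|$ and $E_n(f)\to\mathcal E(f)$.*

*Proof.* The quantities $\|f\|_n^2$ and $E_n(f)$ are the averages over $i$ of

$$\frac{\sigma_i^2}k\sum_jW_{ij}f(x_i)^2\qquad\text{and}\qquad\frac2k\sum_jW_{ij}(f(x_j)-f(x_i))^2.$$

Both expressions are uniformly bounded by (6). Fix $x\in M_a^\circ$, and take $x_i=Tx$ and $d=d_a$. By (6), restricting to $|x_j-x_i|\le R\sigma_i$ changes them by $O(e^{-R/4})$. By (5) and (S3), the remaining points from other pieces contribute $o(1)$.

The points from $M_a$ give Riemann sums converging to

$$\frac{f(x)^2}{c_d}\int_{|u|\le R}e^{-|u|^2}du\qquad\text{and}\qquad\frac2{c_d}\int_{|u|\le R}e^{-|u|^2}(\nabla f(x)\cdot u)^2du.$$

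As $R\to\infty$, these tend to $\gamma_df(x)^2$ and $\gamma_d|\nabla f(x)|^2$. Dominated convergence in $x$ finishes the proof. $\square$

### C.3 Mass near pieces of lower dimension

The next lemma excludes low-energy vectors concentrated where $\sigma$ collapses. Its absorption step follows the pattern used for fractional Hardy inequalities [22].

**Lemma 10.** *There is a constant $q\ge\max(2,1/c_0)$ such that, with $B_d=X_d\cap\{\sigma>r_d/q\}$, every vector $v$ satisfies*

$$c\sum_d\int_{B_d}\tilde v^2\,d\nu_d\ \le\ \|v\|_n^2\ \le\ C\sum_d\int_{B_d}\tilde v^2\,d\nu_d+Cr_{d_+}^2E_n(v).$$

*Proof.* If $x_i=Tx$ with $x\in B_d$, then $B(x_i,\sigma_i/2)$ contains at least $ck$ points. Each has $\sigma_i^2W_{ij}\ge c$. This gives the lower bound.

For the upper bound, expand $\|v\|_n^2=\frac1{nk}\sum_{i,j}\sigma_i^2W_{ij}v_i^2$. Use $v_i^2\le2v_j^2+2(v_i-v_j)^2$ in the terms with $d(i)>d(j)$. This gives

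$$\|v\|_n^2\le\frac2{nk}\sum_iv_i^2\sum_{j:\,d(j)\ge d(i)}(\sigma_i^2+\sigma_j^2)W_{ij}+Cr_{d_+}^2E_n(v).$$

For $l\ge1$, at most $Cn(l\sigma_i)^{d(i)}$ points with $d(j)\ge d(i)$ lie in $B(x_i,l\sigma_i)$. By (5), the inner sum is at most $Cn\sigma_i^{d(i)}$. Hence

$$\|v\|_n^2\le C\sum_d\int(\sigma/r_d)^d\,\tilde v^2\,d\nu_d+Cr_{d_+}^2E_n(v).\tag{15}$$

Fix $d$. For $l\ge1$, put $t_l=q^{-l}r_d$ and $A_l=\int_{\{\sigma>t_l\}}\tilde v^2d\nu_d$. For $x\in X_d$ with $t_{l+1}<\sigma(x)\le t_l$, average the inequality

$$\tilde v(x)^2\le2\tilde v(y)^2+2(\tilde v(x)-\tilde v(y))^2$$

over $y\in U(x,t_l)$ with respect to $\nu_d$, and then integrate in $x$. By (S2), Fubini's theorem and (S4),

$$A_{l+1}\le C_1A_l+C_q\,\kappa\,t_l^{2-d}E_n(v),$$

where $C_1$ does not depend on $q$.

Choose $q$ with $C_1q^{-d}\le\frac12$. Then $a_l=q^{-ld}A_l$ satisfies $a_{l+1}\le\frac12a_l+Ct_l^2E_n(v)$, so $\sum_la_l\le2a_1+Cr_d^2E_n(v)$. On $X_d$ we have $(\sigma/r_d)^d\le C\sum_lq^{-ld}\mathbf 1_{\sigma>t_l}$. Substituting in (15) completes the proof. $\square$

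### C.4 The limiting space

Let $H_d$ be the closure of the smooth functions on $\mathbb R^N$ in $\bigoplus_{d_a=d}H^1(M_a)$. Both $H$ and $H_d$ are weakly closed, so by mollification they contain the Lipschitz functions.

**Lemma 11.** *The space $H$ consists of those $u\in\bigoplus_dH_d$ for which $u_b$ is the trace of $u_a$ whenever $M_b$ is an interface in $M_a$.*

*Proof.* Elements of $H$ have these properties by continuity of the trace.

For the converse, first suppose there are no interfaces. We show $H_d\subset H$ by downward induction on $d$. The compact set $X_d\cap Y_d$ is empty or has finite $(d-2)$-dimensional measure. Cover it by finitely many open balls with centers $y_l$ and radii $t_l\le\delta$, where $\sum t_l^{d-2}\le C$. Put

$$\chi_\delta(x)=\min\Big(1,\ \min_l\big(|x-y_l|/t_l-1\big)_+\Big).$$

Then $\int|\nabla\chi_\delta|^2d\nu_d\le C$ and $\nu_d(\chi_\delta\ne1)\le C\delta^2$.

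For smooth $f$, the function equal to $\chi_\delta f$ on $X_d$ and to zero on $Y_d$ has a Lipschitz extension to $\mathbb R^N$. Its components of dimension greater than $d$ lie in $H$ by induction. So its component $\chi_\delta f\in H_d$ lies in $H$. As $\delta\to0$, this component converges weakly to $f$ in $H_d$. Hence $H_d\subset H$.

Now allow interfaces, and let $u$ satisfy the stated conditions. For an interface $M_b$, let $\pi$ be the nearest-point projection onto $M_b$. Let $\phi$ be a smooth cutoff equal to one near $M_b$ and supported in a thin tube around it. Approximating $u_b$ by smooth functions shows that $\phi\cdot(u_b\circ\pi)\in H$. After subtracting these functions, we may assume that $u_b$ and the trace of $u_a$ vanish at every interface.

A function with zero trace on a smooth hypersurface is the $H^1$ limit of its products with cutoffs vanishing near that hypersurface. We may therefore assume $u=\phi'u$, where $\phi'$ is smooth and vanishes near all interfaces. By the first case, there are smooth $f_m$ converging to $u$ on the pieces that are not interfaces. Then $\phi'f_m\to u$ on all pieces. $\square$

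### C.5 Compactness and lower semicontinuity

Write $v_n\to u$ if $\int_{B_d}|\tilde v_n-u|^2d\nu_d\to0$ for each $d$. By (S1), $B_{d_a}$ eventually contains any compact subset of $M_a^\circ$, so limits are unique.

**Lemma 12.** *Suppose $\|v_n\|_n$ and $E_n(v_n)$ are bounded. Then a subsequence converges to some $u\in H$. Along any subsequence converging to $u$, we have $\|v_n\|_n\to\|u\|$ and $\liminf E_n(v_n)\ge\mathcal E(u)$.*

*Proof. Step 1: compactness.* Fix $d$, and put $t_1=r_d/q$ and $\phi(x,y)=(2-|x-y|/(\Lambda t_1))_+$. For $x\in X_d$, define

$$I_n(x)=\frac{\int_{B_d}\phi(x,y)\,\tilde v_n(y)\,d\nu_d(y)}{\int_{B_d}\phi(x,y)\,d\nu_d(y)}.$$

By (S2), the denominator is at least $cr_d^d$ on all of $X_d$, including where $\sigma$ collapses. Thus $I_n$ is Lipschitz on $X_d$ and belongs to $H_d$.

Put $O_x=B_d\cap B(x,2\Lambda t_1)$. The quotient rule gives $|\nabla I_n(x)|\le Cr_d^{-d-1}\int_{O_x}|\tilde v_n-I_n(x)|\,d\nu_d$. By Jensen's inequality,

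$$|\nabla I_n(x)|^2\le Cr_d^{-2d-2}\iint_{O_x\times O_x}(\tilde v_n(y)-\tilde v_n(y'))^2\,d\nu_d\,d\nu_d.$$

Integrating and using (S4), we obtain $\int|\nabla I_n|^2d\nu_d\le CE_n(v_n)$. Jensen's inequality, (S4) and Lemma 10 also give

$$\int_{B_d}|I_n-\tilde v_n|^2d\nu_d\le Cr_d^2E_n(v_n),\qquad\int I_n^2\,d\nu_d\le C\|v_n\|_n^2.$$

By Rellich's theorem, a subsequence of $I_n$ converges weakly in $H_d$ and strongly in $L^2(\nu_d)$. Doing this for each $d$ gives $v_n\to u\in\bigoplus_dH_d$.

*Step 2: traces.* Let $M_b$ be an interface in $M_a$, and put $d=d_a$. By (S3), $\sigma\asymp r_{d-1}$ on $M_b$. For $y\in M_b$ and $t\le t_1$, let $m_t(y)$ be the $\nu_d$-mean of $\tilde v_n$ over $U(y,t)$.

If $r_{d-1}\le t\le t_1$, then $\sigma\asymp t$ on $U(y,t)\cup U(y,t/2)$. Jensen's inequality, Fubini's theorem and (S4) give

$$\int|m_t-m_{t/2}|^2d\mu_b\le C\,t^{-2d}\,t^{d-1}\,\kappa t^2E_n(v_n)\le C(r_{d-1}/t)^{d-1}.$$

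The same bound with $t=t_1$ holds for $I_n-m_{t_1}$.

Fix $A\ge1$, and halve $t_1$ repeatedly until reaching $t\in[Ar_{d-1},2Ar_{d-1})$. Since $d\ge2$, summing a geometric series gives $\|I_n-m_t\|_{L^2(\mu_b)}\le CA^{-1/2}$. At this last scale, (S4) applies to pairs with one point in each piece:

$$\int|m_t-\tilde v_n|^2d\mu_b\le C_A\,t^{-d}\,\kappa t^2\le C_A\,r_{d-1}\to0.$$

Letting $n\to\infty$ and then $A\to\infty$ shows that $I_n-\tilde v_n\to0$ in $L^2(\mu_b)$. The trace is weakly continuous, so $u_a$ has trace $u_b$. By Lemma 11, $u\in H$.

*Step 3: norms.* For smooth $f$, Lemmas 9 and 10 give $\limsup\|v_n-f\|_n\le C\|u-f\|$ and $\|f\|_n\to\|f\|$. Letting $f\to u$ in $L^2$ gives $\|v_n\|_n\to\|u\|$.

*Step 4: energies.* Let $\Phi$ be a chart of $M_a^\circ$ with metric $g$, and let $O$ be a relatively compact open subset of its domain. Put $d=d_a$, $\bar p=p_a\sqrt{\det g}$, $\varrho=(c_dp_a)^{-1/d}$, and

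$$Q_n(\xi,h)=\frac{\tilde v_n(\Phi(\xi+r_dh))-\tilde v_n(\Phi(\xi))}{r_d},\qquad\xi\in O,\ |h|<R.$$

We have

$$E_n(v_n)=(1+o(1))\,\frac2\kappa\iint K(Tx,Ty)\,(\tilde v_n(x)-\tilde v_n(y))^2\,d\mu\,d\mu.$$

The pairs appearing in $Q_n$ contribute $\iint\omega_nQ_n^2\,dh\,d\xi$, where by (S3)

$$\omega_n\to\omega=2\bar p^2\varrho^{-2}e^{-|h|_g^2/\varrho^2}\quad\text{uniformly}.$$

Thus $Q_n$ is bounded in $L^2$. It converges to $h\cdot\nabla(u\circ\Phi)$ in distributions, and hence weakly. The lower limit of the contribution is therefore at least $\iint\omega\,(h\cdot\nabla(u\circ\Phi))^2$.

As $R\to\infty$, this Gaussian integral increases to $\gamma_d\int_{\Phi(O)}|\nabla u|^2d\mu_a$. Sum over finite disjoint families of sets $\Phi(O)$ that exhaust the $M_a^\circ$ in measure. $\square$

### C.6 Proof of Theorem 6

Smooth functions are dense in $H$. Lemma 9 and the min-max principle therefore give $\limsup\lambda_{j,n}\le\lambda_j$ for each $j$.

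Take orthonormal eigenvectors $v_n^1,\dots,v_n^j$ for the first $j$ eigenvalues. By Lemma 12, any subsequence has a further subsequence on which $v_n^i\to u^i\in H$ for all $i\le j$. Apply Lemma 12 to their linear combinations. It shows that the $u^i$ are orthonormal and that $\mathcal E(u)\le(\liminf\lambda_{j,n})\|u\|^2$ on their span. The min-max principle now gives $\lambda_{j,n}\to\lambda_j$.

We also have $\mathcal E(u^i)\le\lambda_i$ for each $i$. By induction, $u^i$ minimizes the Rayleigh quotient on the orthogonal complement of $u^1,\dots,u^{i-1}$. It is therefore an eigenfunction for $\lambda_i$. Finally, Lemma 12 applied to $v_n^j-f$ gives $\|v_n^j-f\|_n\to\|u^j-f\|$. $\square$

## Appendix D  Proof of sharpness

We prove Theorem 7 by finding many nearly isolated vertices. Put

$$\ell=n^{-1/d_+},\qquad t=\ell/\log^2n,\qquad t'=\ell/\log^4n.$$

The hypothesis reads $k\le n(t')^{d_-}$, and the right side exceeds a positive power of $n$. Chernoff's inequality on a $t'$-net of $M_-$ shows that $\sigma\le Ct'$ on $M_-$, with probability tending to one.

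Let $S=\{x\in M_+:t<\operatorname{dist}(x,M_-)\le(\Lambda+1)t\}$, with $\Lambda$ as in (14). By tangency, every point of $M_-$ within $c\sqrt t$ of $o$ is within $t$ of $M_+$. Choose at least $ct^{-d_-/2}$ such points that are $(2\Lambda+3)t$-separated. Applying (14) at their nearest points in $M_+$ produces disjoint subsets of $S$. Hence

$$n\mu_+(S)\ge c\,n\,t^{d_+-d_-/2}\to\infty.$$

Call $x_i$ *isolated* if it was drawn from $\mu_+$, lies in $S$, and has no other point drawn from $\mu_+$ within distance $\ell$. Let $Y$ count the isolated points. Since $h(x)=\mu_+(B(x,\ell))\le C/n$,

$$\mathbb EY=n\int_S(1-h)^{n-1}d\mu_+\ge c\,n\mu_+(S)\to\infty.$$

For two points more than $2\ell$ apart, use $1-h(x)-h(y)\le(1-h(x))(1-h(y))$. Closer pairs contribute at most $Cn\mu_+(S)$ to the second moment. Thus $\mathbb EY^2\le(1+o(1))(\mathbb EY)^2+C\,\mathbb EY$, and $Y\to\infty$ in probability.

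Let $x_i$ be isolated. Then $\sigma_i\ge t$ because $k\ge2$, and $\sigma_i\le Ct$ because $\sigma$ is 1-Lipschitz. For $j\neq i$, consider $z=|x_i-x_j|^2/(\sigma_i\sigma_j)$.

- If $x_j$ was drawn from $\mu_-$, then $z\ge ct/t'=c\log^2n$.
- If $x_j$ was drawn from $\mu_+$, then Lemma 4 gives $z\ge\ell/\sigma_i-1\ge c\log^2n$.

By (5), $W_{ij}\le Ct^{-2}e^{-c\log^2n}$ for all $j\ne i$, whereas $\sigma_i^2W_{ii}=1$. Every vector supported on the isolated points therefore satisfies

$$E_n(v)\le\frac8{nk}\sum_iv_i^2\sum_{j\ne i}W_{ij}\le Cnt^{-2}e^{-c\log^2n}\,\|v\|_n^2=o(1)\,\|v\|_n^2.$$

These vectors form a space of dimension $Y$. The min-max principle gives $\lambda_{j,n}\to0$ in probability for every fixed $j$. $\square$
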